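\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\BCD}{BCD}

\title{The cost of sequential monitoring with conditional randomization tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clinical trial monitored with randomization tests has an exact type I error rate without any population model. We determine how much power this guarantee costs, for a two-arm trial with a one-sided test, a fixed number of prespecified looks and local alternatives. For normal responses and an arbitrary reference distribution of the assignments, we prove matching finite-sample upper and lower bounds on the power lost to the optimal parametric group sequential test. The bounds depend on the reference distribution only through two moments of the overlap between two independent randomization sequences, and we find the sharp constant as these moments tend to zero. The constant is attained by the test that uses the responses as scores, centered at the null mean unless the group sizes at the looks are conditioned on. No exact rule with the same error spending improves on it. Following Efron's biased coin design, the conditional test costs a bounded number of patients, which we compute. Following the truncated binomial design, conditioning at one interim look raises the cost from a bounded number to order $\sqrt n$ patients. For conditional tests the upper bound, without the sharp constant, extends to binary, count and other responses whose scores have exponential moments.
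\end{abstract}

\section{Introduction}

The boundaries used to monitor a clinical trial are usually derived from a population model, in which the responses are a random sample and the test statistic behaves like a Brownian motion [Lan and DeMets (1983)]. Under a randomization model, the responses are arbitrary fixed numbers, and probabilities come only from the procedure that assigned the treatments. A test built on this model keeps its level under time trends, heterogeneity and any response distribution [Rosenberger and Lachin (2002)]. Plamadeala and Rosenberger (2012) made sequential monitoring practical in this setting. They condition on the number assigned to each treatment at every look, and compute the boundary by sampling from the conditional reference set. A statistician who must choose between the two analyses needs to know two more things: how many additional patients the randomization-based analysis requires, and whether another exact analysis would require fewer.

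Let $T_j=1$ or $0$ according as patient $j$ receives treatment 1 or 2, $j=1,\ldots,n$. Put $\eps_j=2T_j-1$, $N_1(j)=\sum_{i\le j}T_i$ and $D_j=\sum_{i\le j}\eps_i$. Our main example is Efron's (1971) biased coin design $\BCD(p)$, $1/2<p<1$. It assigns the underrepresented treatment with probability $p$, and tosses a fair coin when $D_j=0$. Our general results allow any procedure that does not use the responses.

Comparisons of limiting power do not answer the questions above. Under complete randomization, the permutation test has the same limiting power as the parametric test [Hoeffding (1952)], but this says only that the additional patients number $o(n)$. Their limiting number is the \emph{deficiency} of Hodges and Lehmann (1970), and finding it requires the power to within $o(1/n)$. Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978) obtained deficiencies of the classical one- and two-sample permutation and rank tests from Edgeworth expansions, and Albers (1991) treated two-stage one-sample rank tests. These expansions use the uniform distribution on sign changes or permutations, which restricted randomization destroys.

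Less is known for other reference distributions. Zhang and Rosenberger (2008) give a first-order approximation for conditional tests with one interim look. Krieger et al.\ (2020) identified the correlation between randomization sequences as a determinant of power, and analyzed it when all pairs have the same absolute correlation. Koning and Hemerik (2022) relate the power of subgroup tests to the largest such correlation. Kim and Kim (2026) study when tests based on nonuniform permutations have optimal limiting power, and Kojima (2026) uses pairs of sequences to approximate power under minimization. We know of no earlier deficiency result for the biased coin design, even with a single analysis.

In this paper we find the loss of power, for normal responses, under \emph{every} reference distribution and for any fixed number of looks. Let $R_l$ be the average of $\eps_j\tilde\eps_j$ over the patients of stage $l$, where $\eps$ and $\tilde\eps$ are independent draws from the reference distribution. The least loss among exact rules lies between two constant multiples of $\sum_lE(R_l+R_l^2)$. As this sum tends to zero, the loss is asymptotic to $EK(R_1,\ldots,R_L)$, for an explicit function $K$ that does not depend on the design. The test of Plamadeala and Rosenberger, with the responses as scores, attains this value.

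The proof uses no Edgeworth expansion, which is why it needs no structure in the design. It draws on three older ideas: Hoeffding's use of two independent permutations; the principle that the power lost by an efficient test is quadratic in its distance from the optimal test [Bickel, Chibisov and van Zwet (1981), Chibisov (1985)]; and Lagrangian backward induction for group sequential tests [e.g., Eales and Jennison (1992)]. The new step is a bound on the variance of the randomization probability of a thin strip along the boundary. The bound is proportional to the width of the strip, and it takes the place of a local limit theorem.

The paper is arranged in four further sections. Section~\ref{s2} contains the general theorem. In Section~\ref{s3} we convert it into numbers of patients, apply it to particular designs, and find the cost of Monte Carlo computation. Section~\ref{s4} extends the upper bound to nonnormal responses, and Section~\ref{s5} concludes. The longer proofs are in the Appendices.

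\section{Power of sequentially computed randomization tests}\label{s2}

\subsection{Monitoring under the randomization model}

The data are inspected after $0<r_1<\cdots<r_L=n$ patients have responded. Put $r_0=0$, $n_l=r_l-r_{l-1}$, $t_l=r_l/n$ and $\Delta_l=n_l/n$. \emph{Stage} $l$ consists of the patients $r_{l-1}<j\le r_l$. The cumulative type I errors to be spent are
\[
0=\alpha_0<\alpha_1<\cdots<\alpha_L<1/2 .
\]
Throughout, $L$, the $t_l$ and the $\alpha_l$ are fixed.

A \emph{reference distribution} is any probability distribution $\nu$ on $\{-1,1\}^n$. For an unconditional test it is the law of $\eps$. For a conditional test it is the law of $\eps$ given the conditioning statistic, which we hold fixed until Section~\ref{s3}. Let $X_1,\ldots,X_n$ be the responses, let $U_1,\ldots,U_L$ be independent uniform variables used to break ties, and let
\[
\cF_l=\sigma(\eps,X_1,\ldots,X_{r_l},U_1,\ldots,U_l).
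\]
A \emph{rule} is a stopping time $\tau$ for $(\cF_l)$ with values in $\{1,\ldots,L,\infty\}$. It rejects the null hypothesis at look $\tau$ if $\tau\le L$. Write $P_x$ and $E_x$ for probability and expectation over $\eps\sim\nu$ and the $U_l$, with the responses fixed at $x$. The rule is \emph{exact} if
\begin{equation}\label{exact}
P_x(\tau\le l)=\alpha_l\qquad\text{for all }x\text{ and }l=1,\ldots,L.
\end{equation}

Given a score function $a$, let $\hat\tau$ stop at the first look at which $\sum_{j\le r_l}a(X_j)\eps_j$ exceeds a critical value, or equals it and $U_l$ exceeds a second constant. These constants are chosen successively, as functions of $X_1,\ldots,X_{r_l}$, so that (\ref{exact}) holds.

Suppose the design has the form $\phi_{j+1}=P(T_{j+1}=1\mid N_1(j))$ and $\nu$ is conditional on $N_1(r_1),\ldots,N_1(r_L)$. By the Markov property, the $l$th critical value depends only on the counts observed by look $l$. Then $\hat\tau$ is the test defined by equations (3.1) of Plamadeala and Rosenberger (2012), with scores $a(X_j)$ in place of rank scores.

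\subsection{Monitoring under the population model}

In Sections~\ref{s2} and~\ref{s3}, power is evaluated under the model $P_h$ in which
\begin{equation}\label{model}
X_j=\mu+\sigma\,(h\eps_j/\sqrt n+Z_j),
\end{equation}
where the $Z_j$ are independent standard normal variables, independent of $\eps$, and $h>0$ is fixed. Under $P_0$ we have $P_X=P_0(\cdot\mid X)$. We take $a(x)=(x-\mu)/\sigma$. The rule $\hat\tau$ never depends on $\sigma$. If $\nu$ fixes the counts $N_1(r_l)$, it does not depend on $\mu$ either, and the responses themselves can serve as scores. Otherwise $\hat\tau$ uses $\mu$.

Let $S_l=n^{-1/2}\sum_{j\le r_l}a(X_j)\eps_j$. Under $P_h$, the vector $S$ is independent of $\eps$ and is a Brownian motion with drift $h$ observed at $t_1,\ldots,t_L$. The parametric test, with $\mu$ and $\sigma$ known, is
\[
\tau^*=\min\{l:S_l>b_l\},\qquad P_0(\tau^*\le l)=\alpha_l .
\]
Its power $\beta(h)=P_h(\tau^*\le L)$ does not depend on $\nu$. It is most powerful among all rules with $P_0(\tau\le l)=\alpha_l$ (Lemma~\ref{regret}), but in general it is not exact. Define
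\[
\loss(\tau)=\beta(h)-P_h(\tau\le L).
\]

We need three quantities that belong to the parametric test alone. Regarding the $b_k$ as variables, put
\[
w_k=-\frac{\partial}{\partial b_k}P_h(\tau^*\le L)>0,\qquad
J_{lk}=-\frac{\partial}{\partial b_k}P_0(\tau^*\le l).
\]
The matrix $J$ is lower triangular with positive diagonal. Let $Y_l=(S_l-S_{l-1})/\sqrt{\Delta_l}$, and define the bounded vector function
\[
\chi(Y)=J^{-1}\bigl(\one\{\tau^*\le l\}-\alpha_l\bigr)_{l\le L}.
\]
For $\rho\in[-1,1]^L$, let $(Y_l,Y_l^\rho)$, $l\le L$, be independent standard bivariate normal pairs with correlations $\rho_l$. The third quantity is
\begin{equation}\label{kernel}
K(\rho)=\frac h2\sum_{k=1}^Lw_k\,E\bigl[\chi_k(Y)\chi_k(Y^\rho)\bigr].
\end{equation}

\subsection{The loss of power}

Let $\eps$ and $\tilde\eps$ be independent with law $\nu$. Their \emph{overlap} in stage $l$ is
\[
R_l=\frac1{n_l}\sum_{r_{l-1}<j\le r_l}\eps_j\tilde\eps_j .
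\]
Set
\[
v=v(\nu)=\sum_{l=1}^LE(R_l+R_l^2),\qquad Q=Q(\nu)=EK(R_1,\ldots,R_L).
\]
With sums running over stage $l$,
\begin{equation}\label{moments}
ER_l=\frac1{n_l}\sum_j(E\eps_j)^2\ge0,\qquad
ER_l^2=\frac1{n_l^2}\sum_{i,j}(E\eps_i\eps_j)^2\ge\frac1{n_l}.
\end{equation}
Thus $v$ is determined by the mean and the covariance matrix of the assignments. For the conditional reference set of the $\BCD(p)$, these are the quantities that Plamadeala and Rosenberger derived in order to compute their information fraction.

\begin{theorem}\label{main}
Assume the normal model (\ref{model}). There are positive constants $c$ and $C$ depending only on $h$, $(t_l)$ and $(\alpha_l)$, and for each $\eta>0$ a constant $C_\eta$ depending also on $\eta$, such that for every $n$ and every reference distribution $\nu$:
\begin{enumerate}
\item[(1)] $cv\le Q\le Cv$.
\item[(2)] Every exact rule $\tau$ satisfies
\[
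\loss(\tau)\ge\max\{cv,\;Q-\eta v-C_\eta v^2\}.
\]
\item[(3)] The rule $\hat\tau$ satisfies
\[
\loss(\hat\tau)\le\min\{Cv,\;Q+\eta v+C_\eta v^2\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Hence an exact rule with the limiting power of the parametric test exists if and only if $v\to0$. In that case $\loss(\hat\tau)\sim Q$, and no exact rule has an asymptotically smaller loss. The rule $\hat\tau$ does not depend on $h$, so this holds at every $h>0$. The theorem can also be applied to the first $l$ looks, so the same conclusions hold for the probability of stopping by any given look, with $v$ and $Q$ computed from those looks.

\section{Deficiency of conditional tests}\label{s3}

\subsection{A general formula}

Now let $\cC$ be a conditioning statistic, with $(\eps,\cC)$ independent of the $Z_j$, and let $\nu_\cC$ be the law of $\eps$ given $\cC$. Rules are required to be exact given $\cC$, and the loss is averaged over $\cC$. The two sequences that define $R_l$ are conditionally independent given $\cC$, and $E$ includes the average over $\cC$.

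With the same treatment effect and the same $t_l$, the parametric test based on $n-\cD$ patients has power
\[
\beta\bigl(h\sqrt{1-\cD/n}\bigr)=\beta(h)-\frac{h\beta'(h)}{2n}\,\cD+o(1/n).
\]
Accordingly, a sequence of rules has \emph{deficiency} $\cD$ if its loss is $h\beta'(h)\cD/(2n)+o(1/n)$. By Theorem~\ref{main}, the cost of exactness is a bounded number of patients if and only if $nEv(\nu_\cC)$ is bounded.

In the next theorem, $\partial b_k/\partial\Delta_j$ is the derivative of the parametric boundary with respect to the variance of the $j$th increment of $S$. The other variances and all the $\alpha_l$ are held fixed.

\begin{theorem}\label{defic}
Assume (\ref{model}). Suppose that for all $l$ and all $j\ne l$,
\begin{equation}\label{cond}
\begin{gathered}
n_lER_l\to\lambda_l,\qquad n_lER_l^2\to\kappa_l,\qquad nER_jR_l\to0,\\
nER_l^4\to0,\qquad nE\bigl[E(R_l\mid\cC)^2\bigr]\to0,
\end{gathered}
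\end{equation}
with $\lambda_l$ and $\kappa_l$ finite. Then $\hat\tau$ has deficiency
\begin{equation}\label{D}
\cD=\frac{\sum_{k=1}^Lw_k\sum_{j\le k}\bigl\{\lambda_j+2\kappa_j\Delta_j(\partial b_k/\partial\Delta_j)^2\bigr\}}{\sum_{k=1}^Lw_kt_k},
\end{equation}
and every sequence of exact rules has loss at least $h\beta'(h)\cD/(2n)+o(1/n)$. For a single analysis at level $\alpha$, with $z_\alpha=\Phi^{-1}(1-\alpha)$,
\[
\cD=\lambda_1+\kappa_1z_\alpha^2/2 .
\]
\end{theorem}

\begin{proof}
By (\ref{cond}), $Ev(\nu_\cC)=O(1/n)$ and $Ev(\nu_\cC)^2=o(1/n)$. Average Theorem~\ref{main} over $\cC$, and let $n\to\infty$ and then $\eta\to0$. Both $\loss(\hat\tau)$ and the least loss of an exact rule are then $EK(R)+o(1/n)$.

Write $\hat\chi_k(\mathbf i)$ for the coefficients of $\chi_k$ in the orthonormal Hermite basis. By Mehler's formula (\ref{mehler}),
\[
K(\rho)=\frac h2\sum_kw_k\sum_{\mathbf i\ne0}\hat\chi_k(\mathbf i)^2\rho^{\mathbf i}.
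\]
The terms of degree at least three contribute $O(\sum_lE|R_l|^3)=o(1/n)$ to $EK(R)$. The mixed terms of degree two also contribute $o(1/n)$.

Adding $y$ to $Y_j$ has the same effect as lowering every $b_k$, $k\ge j$, by $y\sqrt{\Delta_j}$. Differentiating $P_0(\tau^*\le l)$ in $y$ and applying $J^{-1}$ gives
\[
E[Y_j\chi_k(Y)]=\sqrt{\Delta_j}\,\one\{j\le k\}.
\]
Differentiating the identities $P_0(\tau^*\le l)=\alpha_l$ in $\Delta_j$ gives
\[
E\bigl[(Y_j^2-1)\one\{\tau^*\le l\}\bigr]=2\Delta_j\sum_kJ_{lk}\,\partial b_k/\partial\Delta_j .
\]
So the coefficient of $(Y_j^2-1)/\sqrt2$ in $\chi_k$ is $\sqrt2\Delta_j\,\partial b_k/\partial\Delta_j$, which vanishes for $j>k$. Thus $nEK(R)$ converges to $h/2$ times the numerator of (\ref{D}). A drift $h$ is equivalent to lowering $b_k$ by $ht_k$, so $\beta'(h)=\sum_kw_kt_k$. For $L=1$, use $b_1=z_\alpha\sqrt{\Delta_1}$.
\end{proof}

The terms in $\lambda_j$ measure how much the conditioning reveals about individual assignments. The terms in $\kappa_j$ correspond to estimating a variance with $n_j/\kappa_j$ degrees of freedom. For comparison, Student's test has deficiency $z_\alpha^2/2$ relative to the test with known variance [Hodges and Lehmann (1970)].

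For the rest of this section, $\cC=(N_1(r_1),\ldots,N_1(r_L))$. Let $\bar\eps_l$ be the average of $\eps_j$ over stage $l$. Under complete randomization the stages are independent. Given $\cC$, the overlap $R_l$ is an affine function of a hypergeometric variable, with mean $\bar\eps_l^2$, variance $(1-\bar\eps_l^2)^2/(n_l-1)$ and fourth central moment $O(n^{-2})$. So (\ref{cond}) holds with $\lambda_l=\kappa_l=1$. For the random allocation rule with $L=1$, the same facts give $\lambda_1=0$ and $\kappa_1=1$. This recovers the result of Bickel and van Zwet (1978) that the permutation test has deficiency zero relative to Student's test. For permuted blocks of fixed size $B$, with looks at the ends of blocks, $n_lR_l$ is a sum of independent bounded terms. Then (\ref{cond}) holds with $\lambda_l=0$ and $\kappa_l=B/(B-1)$.

\subsection{Efron's biased coin design}

Let $q=1-p$ and $\theta=p-q$. Define $u_0=1,u_1=q/p,u_2,\ldots$ by
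\begin{equation}\label{gf}
\sum_{i\ge0}u_iz^i=\frac1{1-z}-\frac{\theta z\{1-F(z)\}}{p(1-z)^2},\qquad
F(z)=\frac{1-\sqrt{1-4pqz}}{2q}.
\end{equation}

\begin{theorem}\label{efron}
For the $\BCD(p)$ with $1/2<p<1$ and all $r_l$ even, condition (\ref{cond}) holds with $\lambda_1=\lambda(p)$, $\lambda_l=2\lambda(p)$ for $l\ge2$, and $\kappa_l=\kappa(p)$, where
\[
\lambda(p)=\frac{1+\theta^2}4-\frac{\theta^3}{\theta+\sqrt{2-\theta^2}},\qquad
\kappa(p)=1+\theta^4\Bigl(1+4\sum_{i\ge1}u_i^2\Bigr).
\]
Under (\ref{model}), the sequential conditional test therefore has the finite deficiency (\ref{D}), which is the least possible for an exact conditional rule.
\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{table}[ht]
\centering
\caption{Deficiency, in patients, of the conditional test with one analysis and normal responses}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
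Procedure & $\lambda_1$ & $\kappa_1$ & $\alpha=0.05$ & $\alpha=0.025$\\
\hline
Complete randomization & 1 & 1 & 2.35 & 2.92\\
Random allocation rule & 0 & 1 & 1.35 & 1.92\\
$\BCD(2/3)$ & 0.256 & 1.037 & 1.66 & 2.25\\
$\BCD(3/4)$ & 0.244 & 1.101 & 1.73 & 2.36\\
Permuted blocks of size 4 & 0 & 4/3 & 1.80 & 2.56\\
Permuted blocks of size 2 & 0 & 2 & 2.71 & 3.84\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} evaluates these limits. The row for the random allocation rule is also the deficiency of Student's test. Following the $\BCD(2/3)$, the conditional test thus costs about one third of a patient more than Student's test.

As a sequential example, take two equally spaced looks and the O'Brien--Fleming boundary for $\alpha_2=0.025$, so that $b_1=b_2=1.977$. Take $h=3.25$, which gives power close to $0.90$. Then $(w_1,w_2)\approx(0.0054,0.173)$, $\partial b_1/\partial\Delta_1\approx1.98$, and the two derivatives of $b_2$ are about $0.96$ and $1.02$. For the $\BCD(2/3)$, formula (\ref{D}) gives $\cD\approx2.9$.

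\subsection{The truncated binomial design}

Conditioning at interim looks is not always so cheap. The truncated binomial design of Blackwell and Hodges (1957) tosses a fair coin until one treatment has $n/2$ patients, and gives the other treatment to the rest. Its final run is known to be a source of accidental bias [Rosenberger and Rukhin (2003)]. An interim count helps to predict the treatment given in that run.

\begin{theorem}\label{tbd}
Assume (\ref{model}) and the truncated binomial design, with $n$ even. Both $\loss(\hat\tau)$ and the least loss of an exact conditional rule are of exact order $1/n$ when $L=1$, and of exact order $1/\sqrt n$ when $L=2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

For this design, conditioning at one interim look raises the cost from a bounded number of patients to order $\sqrt n$, whatever statistic is used.

\subsection{Monte Carlo computation}

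Draw $N_c$ independent sequences from $\nu_\cC$, and add the observed sequence to them. Let $\hat\tau_{\mathrm{MC}}$ be the rule $\hat\tau$ for the empirical distribution $\hat\nu$ of these $N_c+1$ sequences. As in the usual argument for Monte Carlo tests [Dwass (1957)], the observed sequence has law $\hat\nu$ given $(\cC,\hat\nu)$. So $\hat\tau_{\mathrm{MC}}$ is exact for every $N_c$. The draws can be generated by Theorem 3.1 of Plamadeala and Rosenberger (2012). Their algorithm starts a new sample at each look, whereas here the same $N_c$ sequences are extended from one look to the next.

\begin{theorem}\label{mc}
Under the assumptions of Theorem~\ref{defic}, as $n\to\infty$ and $N_c\to\infty$,
\[
\loss(\hat\tau_{\mathrm{MC}})=\frac{h\beta'(h)\cD}{2n}+\frac{K(1,\ldots,1)}{N_c}+o\Bigl(\frac1n+\frac1{N_c}\Bigr).
\]
\end{theorem}

\begin{proof}
Two independent draws from $\hat\nu$ select the same member of the list with probability $1/(N_c+1)$. Hence
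\[
EQ(\hat\nu)=\frac{K(1,\ldots,1)+N_cEK(R)}{N_c+1},\qquad Ev(\hat\nu)=O(1/n+1/N_c).
\]
Also $v(\hat\nu)\le2L/N_c+|W|$, where $W$ is the $U$-statistic with kernel $\sum_l(R_l+R_l^2)$. Given $\cC$, it has mean $v(\nu_\cC)$, and its variance is at most $2/N_c$ times the second moment of the kernel. So $Ev(\hat\nu)^2=o(1/n+1/N_c)$. Apply Theorem~\ref{main} to $\hat\nu$ and average.
\end{proof}

Since $K(1,\ldots,1)>0$, simulation leaves the deficiency unchanged if and only if $N_c/n\to\infty$. For $L=1$ it adds $n\alpha(1-\alpha)/\{N_c\Phi'(z_\alpha)^2\}$ patients, in line with the known $1/N_c$ loss of nonsequential Monte Carlo tests [Hall and Titterington (1989)]. For $\alpha=0.05$, $n=350$ and $N_c=2500$, this is about $0.6$.

\section{Extension to nonnormal responses}\label{s4}

Under $P_0$, let the responses be independent with law $F_0$ and independent of $\eps$. Under $P_1$, let them be independent given $\eps$, with law $F_+$ or $F_-$ according to the sign of $\eps_j$, where
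\begin{equation}\label{general}
\frac{dF_\pm}{dF_0}=\exp\Bigl(\pm\frac{a}{\sqrt n}+\frac{a^\circ}n\Bigr).
\end{equation}
The functions $a$ and $a^\circ$ may depend on $n$. We assume that, for some $c_0>0$,
\begin{equation}\label{regular}
\int e^{c_0(|a|+|a^\circ|)}\,dF_0\le1/c_0,\qquad \Var_{F_0}a\ge c_0 .
\end{equation}
This covers every nondegenerate one-parameter exponential family, with natural parameters $\vartheta\pm h/\sqrt n$ about an interior point $\vartheta$. Binary, Poisson and exponential responses are examples. In these three cases $a$ is affine, so the conditional test again uses the responses as scores.

Let $\tau^*$ now be the rule that stops when the likelihood ratio of $P_1$ to $P_0$ crosses a nonrandom boundary, with ties broken by the $U_l$ so that $P_0(\tau^*\le l)=\alpha_l$. This rule requires complete knowledge of $F_0$ and $F_\pm$.

\begin{theorem}\label{nonnormal}
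Assume (\ref{general}) and (\ref{regular}). Let $\nu$ be any reference distribution under which $N_1(r_1),\ldots,N_1(r_L)$ are constant. Then $\tau^*$ is most powerful among rules with $P_0(\tau\le l)=\alpha_l$, and the exact rule $\hat\tau$ with scores $a(X_j)$ satisfies
\[
0\le P_1(\tau^*\le L)-P_1(\hat\tau\le L)\le Cv(\nu),
\]
where $C$ depends only on $c_0$, $(t_l)$ and $(\alpha_l)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

No continuity of the responses is needed. In the setting of Theorem~\ref{efron}, averaging over the counts shows that the conditional test following the $\BCD(p)$ loses $O(1/n)$ in power for all of these responses. The comparison is with the best parametric rule that spends the same error given the counts.

\section{Conclusions}\label{s5}

For normal responses, the power lost by monitoring with exact randomization tests is determined by the overlap of two sequences drawn from the reference set. The overlap can be simulated before any patient is enrolled, so it gives a criterion for choosing both the randomization procedure and the conditioning statistic. For Efron's design the cost in our examples is two or three patients, and no exact conditional rule with the same error spending costs less. The truncated binomial design shows that the criterion must be checked.

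We have assumed a fixed number of prespecified looks, a one-sided boundary and assignments that do not depend on the responses. Our constants are not uniform in the number of looks. The lower bound and the sharp constant are proved only for normal responses. We have not treated rank scores that are recomputed at each look, and their deficiency under restricted randomization remains open.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

In Appendices~\ref{appA} and~\ref{appD}, $P$, $E$ and $\|\cdot\|_2$ refer to $P_0$. The constants $c$ and $C$ may change from line to line, and do not depend on $n$, $\nu$ or $\eta$. We often use
\begin{equation}\label{elem}
(y-u)^+\le y^2/(4u),\qquad u>0 .
\end{equation}

\subsection{Two identities}

The first lemma covers both the normal model and Section~\ref{s4}. Suppose that under $P_0$ each increment $S_l-S_{l-1}$ is independent of $\cF_{l-1}$. Suppose also that the likelihood ratio on $\cF_l$ is $\Lambda_l(S_l)$, where $\Lambda_l(s)$ is a constant multiple of $e^{hs}$. In the normal model, $\Lambda_l(s)=\exp(hs-h^2t_l/2)$.

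Let $e_k$ indicate that $S_k$ crosses $b_k$, with ties broken by $U_k$, so that $\tau^*=\min\{k:e_k=1\}$. For a rule $\tau$, put
\[
\psi_k=\one\{\tau\ge k\}e_k-\one\{\tau=k\},\qquad I_{kl}=\prod_{k<j\le l}(1-e_j),
\]
\[
M_k=E_X\psi_k,\qquad m_k=E_X|\psi_k|,\qquad G_l=P_X(\tau^*\le l)-\alpha_l .
\]
Thus $\psi_k\in\{-1,0,1\}$ is nonzero when $\tau$ reaches look $k$ and then disagrees with the parametric boundary. Note that $\psi_k(S_k-b_k)\ge0$.

\begin{lemma}\label{regret}
There are nondecreasing functions $g_k$ with $|g_k(s)|\le|\Lambda_k(s)-\Lambda_k(b_k)|$ such that every rule with $P(\tau\le l)=\alpha_l$, $l\le L$, satisfies
\begin{equation}\label{id1}
\loss(\tau)=\sum_{k=1}^LE\,|g_k(S_k)\psi_k| .
\end{equation}
If $\tau$ is exact, then also
\begin{equation}\label{id2}
G_l=\sum_{k\le l}E_X(\psi_kI_{kl}).
\end{equation}
\end{lemma}

\begin{proof}
Start from $c_L\equiv0$. For $k=L,\ldots,1$ define
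\[
\ell_k=\Lambda_k(b_k)-c_k(b_k),\qquad g_k=\Lambda_k-c_k-\ell_k,\qquad W_k=c_k+g_k^+,
\]
and $c_{k-1}(s)=EW_k(s+S_k-S_{k-1})$. If $c_k$ and $\Lambda_k-c_k$ are nondecreasing, so are
\[
W_k=\max(c_k,\Lambda_k-\ell_k)\quad\text{and}\quad\Lambda_k-W_k=\min(\Lambda_k-c_k,\ell_k).
\]
Since $\Lambda_{k-1}(s)=E\Lambda_k(s+S_k-S_{k-1})$, the same then holds for $c_{k-1}$ and $\Lambda_{k-1}-c_{k-1}$. Together with $g_k(b_k)=0$, this gives the stated properties of $g_k$.

Evaluate these functions at $S_k$, and set $W_{L+1}=0$. Because $g_k^+=g_ke_k$,
\[
E[\one\{\tau\ge k\}W_k]-E[\one\{\tau>k\}W_{k+1}]
=E[\one\{\tau=k\}(\Lambda_k-\ell_k)]+E[g_k\psi_k].
\]
Summing over $k$ shows that the power of $\tau$ equals
\[
EW_1+\sum_k\ell_k(\alpha_k-\alpha_{k-1})-\sum_kE[g_k\psi_k].
\]
For $\tau^*$ every $\psi_k$ vanishes, and for any rule $g_k\psi_k\ge0$. This proves (\ref{id1}).

Next, $\one\{\tau>k\}I_{kl}-\one\{\tau>k-1\}I_{k-1,l}=\psi_kI_{kl}$. Summing over $k\le l$ gives
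\[
\one\{\tau>l\}-\one\{\tau^*>l\}=\sum_{k\le l}\psi_kI_{kl}.
\]
Applying $E_X$ gives (\ref{id2}).
\end{proof}

Let $d_k$ denote the critical value of $\hat\tau$ on the scale of $S_k$. Given $X$, both $\hat\tau$ and $e_k$ use a threshold for $(S_k,U_k)$ in the lexicographic order. So for $\hat\tau$ the variable $\psi_k$ has constant sign given $X$, and it vanishes unless $S_k$ lies between $b_k$ and $d_k$. In particular $m_k=|M_k|$, and (\ref{id2}) gives $m_l\le|G_l|+\sum_{k<l}m_k$. Therefore
\begin{equation}\label{mhat}
m_k\le2^k\max_l|G_l|\qquad\text{for }\tau=\hat\tau .
\end{equation}

For the rest of this appendix we assume the normal model. Let $f_k(s)$ be the subdensity of $S_k$ on $\{\tau^*\ge k\}$, and let $q_{kl}(s)=E(I_{kl}\mid S_k=s)$. These functions are smooth. Write $f_k$ and $q_{kl}$ for their values at $b_k$, so that $q_{ll}=1$ and $J_{lk}=f_kq_{kl}$ for $k\le l$.

The recursion above gives $g_{k-1}'(s)=E[g_k'(S_k)\one\{S_k\le b_k\}\mid S_{k-1}=s]$. By induction,
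\[
g_k'(s)=h\Lambda_k(s)P_h(I_{kL}=1\mid S_k=s).
\]
This is smooth and positive. Since $w_k=f_k\Lambda_k(b_k)P_h(I_{kL}=1\mid S_k=b_k)$, we have
\begin{equation}\label{slope}
g_k'(b_k)=hw_k/f_k,\qquad |g_k(s)|\ge c\min(|s-b_k|,1).
\end{equation}

\subsection{Fluctuations of randomization probabilities}

For square integrable functions $f$ and $\tilde f$ of a standard normal vector, Mehler's formula states that
\begin{equation}\label{mehler}
E[f(Y)\tilde f(Y^\rho)]=\sum_{\mathbf i}\hat f(\mathbf i)\,\hat{\tilde f}(\mathbf i)\,\rho^{\mathbf i},\qquad \rho^{\mathbf i}=\prod_l\rho_l^{i_l},
\end{equation}
where hats denote coefficients in the orthonormal Hermite basis. By a \emph{box} we mean an event that restricts each $S_l$ to an interval.

\begin{lemma}\label{fluct}
For square integrable $f$,
\begin{equation}\label{var}
\Var E_Xf(Y)=\sum_{\mathbf i\ne0}\hat f(\mathbf i)^2ER^{\mathbf i}\le v\Var f(Y),
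\end{equation}
and every term of the sum is nonnegative. For each box $B$ and each $\delta>0$,
\begin{equation}\label{tail}
P\bigl(|P_X(B)-P(B)|\ge\delta\bigr)\le C_{B,\delta}\,v^4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde Y$ be computed from $\tilde\eps$ and the same responses. Then $(E_Xf(Y))^2=E_X[f(Y)f(\tilde Y)]$. Given $(\eps,\tilde\eps)$, the pair $(Y,\tilde Y)$ is distributed as $(Y,Y^R)$. So (\ref{mehler}) gives the equality in (\ref{var}).

Each $R^{\mathbf i}$ is the inner product of two independent, identically distributed tensors. Its mean is therefore a squared norm. If $\mathbf i$ has degree one, $ER^{\mathbf i}\le v$. Otherwise $|R^{\mathbf i}|\le\sum_lR_l^2$. This proves (\ref{var}).

Now let $f$ be smooth with bounded gradient, and regard $E_Xf(Y)$ as a function of $Z_1,\ldots,Z_n$. The squared norm of its gradient is
\[
\sum_lE_X[\partial_lf(Y)\,\partial_lf(\tilde Y)\,R_l]\le L\|\nabla f\|_\infty^2\sqrt v .
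\]
An $A$-Lipschitz function of a standard normal vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2A^2)}$ [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. Apply this to smooth functions above and below $\one_B$ whose means are within $\delta/2$ of $P(B)$. The left side of (\ref{tail}) is then at most $4\exp(-c_{B,\delta}/\sqrt v)$, which is enough.
\end{proof}

Put $\xi=J^{-1}G=E_X\chi(Y)$. This vector is bounded, and the first step of the last proof shows that
\begin{equation}\label{Qxi}
Q=\frac h2\sum_kw_kE\xi_k^2 .
\end{equation}

\begin{proof}[Proof of part (1)]
By (\ref{Qxi}), $Q$ lies between two constant multiples of $\sum_lEG_l^2$, and $EG_l^2\le v$ by (\ref{var}).

The coefficients of $Y_l$ and $(Y_l^2-1)/\sqrt2$ in $\one\{\tau^*\le l\}$ are $\sqrt{\Delta_l}f_l>0$ and $-\Delta_lf_l'(b_l)/\sqrt2$. We have $b_l>0$, since $P(S_l>b_l)\le\alpha_l<1/2$. Moreover $f_l(s)$ is the product of the $N(0,t_l)$ density and the positive nonincreasing function $P(\tau^*\ge l\mid S_l=s)$. Hence $f_l'(b_l)<0$. Keeping only these two terms in (\ref{var}) gives $EG_l^2\ge cE(R_l+R_l^2)$.
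\end{proof}

From now on $\eta$ is smaller than a suitable constant. It suffices to prove parts (2) and (3) with $C\eta^{1/4}v$ in place of $\eta v$.

For $0<t\le\eta$ and $\varsigma\in\{-1,1\}$, define the strips
\begin{equation}\label{strip}
B^\pm_{k,\varsigma}(t)=\{S_j\le b_j\pm\eta\text{ for all }j<k,\;\;0<\varsigma(S_k-b_k)<t\}.
\end{equation}
Each has probability $f_kt\{1+O(\eta)\}$. Let
\[
\zeta=\sum_{k,\varsigma,\pm}\int_0^\eta\Bigl(\bigl|P_X(B^\pm_{k,\varsigma}(t))-f_kt\bigr|-\sqrt\eta\,f_kt\Bigr)^+dt .
\]
For a strip $B$ of width $t$, the integrand is at most $(|P_X(B)-P(B)|-\sqrt\eta f_kt/2)^+$. By (\ref{var}), $\Var P_X(B)\le Cvt$. So (\ref{elem}) bounds the mean of the integrand by $Cv/\sqrt\eta$, uniformly in $t$, and
\begin{equation}\label{zeta}
E\zeta\le C\sqrt\eta\,v .
\end{equation}

The next lemma shows that exactness nearly determines the $M_k$. Let $N$ be the event that $\psi_j\ne0$ and $|S_j-b_j|>\eta$ for some $j$.

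\begin{lemma}\label{linear}
Let $\tau$ be either $\hat\tau$ or an exact rule with $\loss(\tau)\le Q$. There is a nonnegative function $\varrho$ of $X$ with $\|\varrho\|_2\le C\eta^{1/4}\sqrt v$ such that
\[
|M_k-f_k\xi_k|\le CP_X(N)+\varrho,\qquad k=1,\ldots,L.
\]
\end{lemma}

\begin{proof}
We first show that $Em_k^2\le Cv$. For $\hat\tau$ this follows from (\ref{mhat}). In the other case, put $\Pi(t)=P_X(|S_k-b_k|\le t)$, and choose a constant $A\ge1$ with $E\Pi(t)\le At$. By (\ref{id1}) and (\ref{slope}),
\begin{align*}
C\loss(\tau)&\ge E\int_0^1(m_k-\Pi(t))^+dt\\
&\ge E\int_0^1(m_k-2At)^+dt-\int_0^1E(\Pi(t)-2At)^+dt
\;\ge\;\frac{Em_k^2}{4A}-\frac v4 .
\end{align*}
The last step uses (\ref{elem}) and (\ref{var}). Since $\loss(\tau)\le Q\le Cv$, the claim follows.

By (\ref{id2}) and $G=J\xi$,
\begin{equation}\label{tri}
\sum_{k\le l}q_{kl}(f_k\xi_k-M_k)=\sum_{k<l}E_X[\psi_k(I_{kl}-q_{kl})].
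\end{equation}
Let $\psi_k^\circ=\psi_k\one\{|S_k-b_k|\le\eta\}$. The $k$th term on the right is at most $P_X(N)+C\eta m_k+|H|$ in absolute value, where
\[
H=E_X\bigl[\psi_k^\circ\{I_{kl}-q_{kl}(S_k)\}\bigr].
\]
Write $H^2$ as an expectation over two independent copies of $(\eps,U)$, and mark the second copy with a tilde. Condition on both copies and on $X_1,\ldots,X_{r_k}$. This fixes $\psi_k^\circ$ and $\tilde\psi_k^\circ$. The indicators $I_{kl}$ and $\tilde I_{kl}$ are then functions of the later increments, with means $q_{kl}(S_k)$ and $q_{kl}(\tilde S_k)$. By (\ref{mehler}), their covariance is at most $\max_j|R_j|$ in absolute value.

Now $S_k$ is independent of $(\eps,\tilde\eps)$, and $E|\psi_k\tilde\psi_k|^2=Em_k^2$. The Cauchy--Schwarz inequality gives
\[
EH^2\le E\Bigl[|\psi_k\tilde\psi_k|\,\max_j|R_j|\,\one\{|S_k-b_k|\le\eta\}\Bigr]
\le\|m_k\|_2\,(C\eta v)^{1/2}\le C\sqrt\eta\,v .
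\]
Solving the triangular system (\ref{tri}) completes the proof.
\end{proof}

\subsection{The lower bound}

Let $\tau$ be exact. We first prove the bound involving $Q$, for which we may assume $\loss(\tau)\le Q$. Then (\ref{id1}) and (\ref{slope}) give $P(N)\le Cv/\eta$.

Fix $k$. Put $\delta_k=\min(|S_k-b_k|,\eta)$, let $\bar\xi$ be $\xi_k$ truncated to $[-\eta^2,\eta^2]$, and let $\varsigma$ be the sign of $\bar\xi$ (either sign if $\bar\xi=0$). Since $\psi_k(S_k-b_k)\ge0$, almost surely
\[
\delta_k|\psi_k|\ge\bar\xi\psi_k-(|\bar\xi|-|S_k-b_k|)^+\,\one\{\varsigma(S_k-b_k)>0,\;\tau\ge k\}.
\]
Outside $N$, the event $\tau\ge k$ implies $S_j\le b_j+\eta$ for all $j<k$. Hence
\begin{align*}
E_X(\delta_k|\psi_k|)&\ge\bar\xi M_k-\eta^2P_X(N)-\int_0^{|\bar\xi|}P_X(B^+_{k,\varsigma}(t))\,dt\\
&\ge\bar\xi M_k-\eta^2P_X(N)-(1+\sqrt\eta)f_k\bar\xi^2/2-\zeta .
\end{align*}
By Lemma~\ref{linear}, $\bar\xi M_k\ge f_k\bar\xi^2-C\eta^2P_X(N)-|\xi_k|\varrho$. By (\ref{tail}), applied to the boxes $\{\tau^*>l\}$,
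\[
E\bar\xi^2\ge E\xi_k^2-CP(|\xi_k|>\eta^2)\ge E\xi_k^2-C_\eta v^2 .
\]
Here we used $v\le2L$. Taking expectations, and using (\ref{zeta}) and $E\xi_k^2\le Cv$, we obtain
\[
E(\delta_k|\psi_k|)\ge\tfrac12f_kE\xi_k^2-C\eta^{1/4}v-C_\eta v^2 .
\]
By (\ref{slope}) and monotonicity, $|g_k(S_k)|\ge(1-C\eta)(hw_k/f_k)\delta_k$. Summing over $k$ and using (\ref{id1}) and (\ref{Qxi}) gives
\[
\loss(\tau)\ge Q-C\eta^{1/4}v-C_\eta v^2 .
\]

With part (1), this shows that $\loss(\tau)\ge cv$ whenever $v$ is below some constant $v_0>0$. If $v\ge v_0$, then (\ref{id2}) gives
\[
L\sum_kP(\psi_k\ne0)\ge\sum_lE|G_l|\ge\sum_lEG_l^2\ge cv_0 .
\]
Each $S_k$ has a bounded density, so (\ref{id1}) and (\ref{slope}) bound the loss below by a positive constant. Since $v\le2L$, part (2) follows.\qed

\subsection{The upper bound}

Let $\tau=\hat\tau$, and let $\cE$ be the event that $|d_k-b_k|<\eta$ for all $k$. This event depends only on $X$. Let $\varsigma$ be the sign of $d_k-b_k$. If $|d_j-b_j|<\eta$ for all $j<k$, then given $X$,
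\begin{equation}\label{incl}
B^-_{k,\varsigma}(t)\subset\{\psi_k\ne0\}\qquad\text{for }0<t\le\min(|d_k-b_k|,\eta).
\end{equation}

On $\cE^c$, apply this to the first $k$ with $|d_k-b_k|\ge\eta$. With (\ref{mhat}), it gives
\begin{equation}\label{bad}
P_X(B^-_{k,\varsigma}(\eta))\le2^k\max_l|G_l| .
\end{equation}
The left side has mean at least $f_k\eta/2$ for each fixed $k$ and $\varsigma$. So (\ref{tail}) yields $P(\cE^c)\le C_\eta v^4$. The contribution of $\cE^c$ to (\ref{id1}) is therefore at most $P(\cE^c)^{1/2}\sum_k\|g_k(S_k)\|_2\le C_\eta v^2$.

On $\cE$, the inclusion (\ref{incl}) gives
\begin{equation}\label{good}
E_X\bigl(|S_k-b_k|\,|\psi_k|\bigr)\le\int_0^{|d_k-b_k|}\bigl\{m_k-P_X(B^-_{k,\varsigma}(t))\bigr\}\,dt .
\end{equation}
The right side is at most
\[
\int_0^\infty\{m_k-(1-\sqrt\eta)f_kt\}^+dt+\zeta=\frac{m_k^2}{2(1-\sqrt\eta)f_k}+\zeta .
\]
On $\cE$ we also have $P_X(N)=0$, so Lemma~\ref{linear} gives $m_k=|M_k|\le f_k|\xi_k|+\varrho$. Finally, $|g_k(s)|\le(1+C\eta)(hw_k/f_k)|s-b_k|$ for $|s-b_k|\le\eta$. Using (\ref{zeta}), the contribution of $\cE$ to (\ref{id1}) is at most
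\[
\frac h2\sum_kw_kE\xi_k^2+C\eta^{1/4}v=Q+C\eta^{1/4}v .
\]
This proves the second bound in part (3). The first follows by fixing $\eta$ and using $Q\le Cv$ and $v\le2L$.\qed

\section{Proof of Theorem \ref{efron}}\label{appB}

The imbalance $D_j$ is a reversible Markov chain of period two, with transition operator $\mathsf P$. Its stationary weights are proportional to $1$ at $0$ and to $(q/p)^{|x|-1}/(2p)$ at $x\ne0$. Let $\pi_j$ be the stationary law restricted to integers with the parity of $j$ and renormalized. Then $\pi_0(0)=\theta/p$. By the \emph{stationary chain} we mean the two-sided chain with $D_j\sim\pi_j$.

\subsection{Correlations in the stationary chain}

Efron (1971) studied the stationary autocorrelations. We need them separately for the two parities.

Let $u_i$ be the probability that the stationary chain is nonzero at $i$ consecutive even times. Let $2H$ be the return time to zero. The first passage formula for a simple random walk gives $Ez^H=F(z)$. Moreover
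\[
u_i-u_{i+1}=P(D_0=0,\;D_2\ne0,\ldots,D_{2i}\ne0)=(\theta/p)P(H>i).
\]
Hence $\mathcal U(z)=\sum_iu_iz^i$ is given by (\ref{gf}). From $F'(1)=p/\theta$ and $F''(1)=2p^2q/\theta^3$, and by substituting $z=-1$,
\begin{equation}\label{Uval}
\mathcal U(1)=1+\frac{pq}{\theta^2},\qquad
\mathcal U(-1)=\frac12+\frac\theta{\theta+\sqrt{2-\theta^2}} .
\end{equation}

Let $s$ be the sign function, with $s(0)=0$. Reflecting the path after its first zero in $[i,j]$ shows that
\begin{equation}\label{sign}
E[s(D_i)s(D_j)]=P(D\text{ has no zero in }[i,j])=u_k,
\end{equation}
where $k$ is the number of even integers in $[i,j]$. We have $E(\eps_{j+1}\mid D_j)=-\theta s(D_j)$, and by reversibility $E(\eps_j\mid D_j)=\theta s(D_j)$. Hence, for $k\ge1$,
\[
E\eps_j\eps_{j+k}=-\theta^2E[s(D_j)s(D_{j+k-1})].
\]
This is $-\theta^2u_{\lceil k/2\rceil}$ for even $j$ and $-\theta^2u_{\lfloor k/2\rfloor}$ for odd $j$. For two independent stationary chains, a sum of $r$ consecutive terms $\eps_j\tilde\eps_j$ thus has mean zero, and its variance divided by $r$ tends to
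\begin{equation}\label{kap}
1+\theta^4\sum_{k\ge1}\bigl(u_{\lceil k/2\rceil}^2+u_{\lfloor k/2\rfloor}^2\bigr)=\kappa(p).
\end{equation}

Next define
\[
A(x)=\sum_{i\ge1}E(\eps_i\mid D_0=x)^2=\theta^2\sum_{i\ge0}\{\mathsf P^is(x)\}^2 .
\]
By reflection, $|\mathsf P^is(x)|$ is the probability that the chain started at $x$ has not reached zero by time $i$. The mean time to reach zero is $|x|/\theta$, so $A(x)\le\theta|x|$. In the stationary chain, the past and the future are independent copies given $D_0$. So (\ref{sign}) and (\ref{Uval}) give
\begin{equation}\label{lam}
\sum_x\pi_0(x)A(x)=\theta^2\sum_{i\ge0}E[s(D_{-i})s(D_i)]
=2\theta^2\sum_{i\text{ odd}}u_i=\theta^2\{\mathcal U(1)-\mathcal U(-1)\}=\lambda(p).
\end{equation}

\subsection{The effect of conditioning}

The function $V(x)=(p/q)^{|x|/2}$ satisfies $\mathsf PV=2\sqrt{pq}\,V$ off zero, and $2\sqrt{pq}<1$. Apply the geometric ergodic theorem [Meyn and Tweedie (1993), Theorem 15.0.1] to the two-step chain on each parity class. It gives a constant $\gamma<1$ such that
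\begin{equation}\label{ergodic}
\mathsf P^jV(x)\le CV(x),\qquad\|\mathsf P^j(x,\cdot)-\pi_{x+j}\|_{\mathrm{TV}}\le CV(x)\gamma^j .
\end{equation}
Call a quantity \emph{negligible} if it is $O(n^{-k})$ for every $k$. By (\ref{ergodic}), there is a constant $C_1$ such that all $|D_{r_l}|\le C_1\log n$, outside an event of probability $O(n^{-3})$. That event does not affect (\ref{cond}), and the estimates below are uniform on its complement.

Given $\cC$, the stages are independent. Stage $l$ is a bridge of the chain from $x=D_{r_{l-1}}$ to $y=D_{r_l}$. Let $g=\lceil\log^2n\rceil$. The first $n_l-g$ steps of the bridge have density
\[
\mathsf P^g(D_{n_l-g},y)/\mathsf P^{n_l}(x,y)
\]
with respect to the chain started at $x$. By (\ref{ergodic}), the numerator is within $CV(x)\gamma^g$ of $\pi_0(y)$ in mean, and so is the denominator. Both $V(x)$ and $1/\pi_0(y)$ are at most a power of $n$. So the law of these steps is at negligible total variation distance from that of the unconditioned chain. If the first $g$ steps are also discarded, it is at negligible distance from that of the stationary chain.

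It follows that, outside an event of negligible probability, $n_lR_l$ can be coupled to within $O(g)$ of the corresponding sum for two independent stationary chains. The terms of that sum are bounded and, by (\ref{ergodic}), strongly mixing at a geometric rate. Its fourth moment is therefore $O(n^2)$ [Yokoyama (1980), applied to consecutive pairs of terms]. With (\ref{kap}), we get
\[
n_lE(R_l^2\mid\cC)\to\kappa(p),\qquad E(R_l^4\mid\cC)=O(n^{-2}).
\]

By (\ref{moments}), $n_lE(R_l\mid\cC)$ is the sum of $E(\eps_j\mid\cC)^2$ over the stage. By the comparison with the unconditioned chain and (\ref{ergodic}), the first half of the stage contributes $A(x)$ up to a negligible error. The reversed bridge is a bridge of the same chain from $y$ to $x$, so the second half contributes $A(y)$ in the same way.

In particular $E(R_l\mid\cC)=O(n^{-1}\log n)$. This gives the last condition in (\ref{cond}). By the conditional independence of the stages, it also gives the third. Finally $A(0)=0$, while $EA(D_{r_l})\to\lambda(p)$ for $l\ge1$ by (\ref{ergodic}) and (\ref{lam}). This gives the stated values of $\lambda_l$.\qed

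\section{Proof of Theorem \ref{tbd}}\label{appC}

By Theorem~\ref{main}, it is enough to find the order of $Ev(\nu_\cC)$. Generate the design from independent fair signs $\eps_j^0$ with partial sums $D_j^0$. Then $\eps_j=\eps_j^0$ except in the final run. The length $W$ of that run is at most $\max_{j\le n}|D_j^0|$, so $EW^2\le4n$ by Doob's inequality.

For $L=1$, the conditioning is trivial, and $ER_1=0$ by symmetry. Also $nR_1$ differs from $\sum_j\eps_j^0\tilde\eps_j^0$ by at most $2(W+\tilde W)$. So $ER_1^2=O(1/n)$, and (\ref{moments}) gives the matching lower bound.

For $L=2$, neither treatment is full at time $r_1$, except with exponentially small probability. The first stage therefore contributes $O(1/n)$, as it does under complete randomization. Given $\cC$, the second stages of the two copies are driven by independent fair signs. The argument for $L=1$ then gives $ER_2^2=O(1/n)$.

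It remains to consider $n_2ER_2=\sum_{j>r_1}E[E(\eps_j\mid\cC)^2]$. Since $E(\eps_j^0\mid\cC)=0$ for $j>r_1$, this is at most $\sum_jE|\eps_j-\eps_j^0|\le2EW=O(\sqrt n)$. For the lower bound, let $1\le k\le n_2$. Treatment 1 is full after $n-k$ patients exactly when $D_{n-k}^0\ge k$, and similarly for treatment 2. Hence
\[
E(\eps_{n-k+1}\mid\cC)=P(D_{n-k}^0\le-k\mid\cC)-P(D_{n-k}^0\ge k\mid\cC).
\]
Take $k=\lceil u\sqrt n\rceil$ with $0<u<1$. By the central limit theorem, the mean square of this expression tends to
\[
E\bigl[\Phi\{(-u-Z)/\sqrt{\Delta_2}\}-\Phi\{(Z-u)/\sqrt{\Delta_2}\}\bigr]^2>0,\qquad Z\sim N(0,t_1).
\]
Fatou's lemma, applied to the integral over $u$, gives $n_2ER_2\ge c\sqrt n$ for large $n$.\qed

\section{Proof of Theorem \ref{nonnormal}}\label{appD}

Let $S_l$ be the log likelihood ratio at look $l$. Since the counts are fixed, each increment of $S$ is independent of the past and of $\eps$ under $P_0$. So Lemma~\ref{regret} applies with $\Lambda_l(s)=e^s$, and it shows that $\tau^*$ is most powerful. Given $X$, the statistic of $\hat\tau$ is an increasing affine function of $S_l$, so (\ref{mhat}) also holds.

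By (\ref{moments}), $v\ge1/n_l$ and $v\ge\bar\eps_l^2$. The loss is at most one, so we may assume that $v$ is below a small constant. Then $n$ is large and $|\bar\eps_l|\le1/2$. Let $\cO$ be the $\sigma$-field generated by the unordered responses of each stage. The following lemma takes the place of (\ref{var}).

\begin{lemma}\label{johnson}
For every bounded function $f$,
\[
\Var\{E_Xf(S)\mid\cO\}\le Cv\,E\{f(S)^2\mid\cO\}.
\]
\end{lemma}

\begin{proof}
We recall some facts about the sign vectors of length $r$ in which a given sign occurs $m\le r/2$ times [Diaconis (1988), Chapter 3F; Filmus (2016)]. Under permutations of the coordinates, the functions on this set split into inequivalent irreducible subspaces $\mathcal H_0,\ldots,\mathcal H_m$. The space $\mathcal H_k$ is spanned by the products $\prod_{i\le k}(x_{j_i}-x_{j_i'})$ with $2k$ distinct indices. Its spherical function $\omega_k(\eps,\tilde\eps)$ can be computed from any $\varphi\in\mathcal H_k$ with $\varphi(\eps)=1$, by averaging $\varphi$ over the images of $\tilde\eps$ under the permutations that fix $\eps$.

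Given $\cO$, the responses are in uniformly random order within each stage. So $f(S)=\varphi(\pi\eps)$, where $\pi$ is a uniform permutation within stages and $\varphi$ is a fixed function on the product of the $L$ sets of sign vectors. Schur orthogonality gives
\[
E[\varphi(\pi\eps)\varphi(\pi\tilde\eps)\mid\cO,\eps,\tilde\eps]=\sum_{\mathbf i}\|\varphi_{\mathbf i}\|^2\prod_l\omega^{(l)}_{i_l}(\eps,\tilde\eps).
\]
Here $\varphi_{\mathbf i}$ are the components of $\varphi$, and $\omega^{(l)}$ refers to stage $l$. The term $\mathbf i=0$ is $E\{f(S)\mid\cO\}^2$, and the squared norms sum to $E\{f(S)^2\mid\cO\}$. So it suffices to prove that $E\prod_l\omega^{(l)}_{i_l}\le Cv$ for $\mathbf i\ne0$.

Consider one stage, with $r=n_l$ and $r/4\le m\le r/2$. The two sequences differ in $d$ positions of each sign, for some $d$. Take indices $j_i$ where $\eps$ is $1$ and $j_i'$ where it is $-1$. This gives
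\[
\omega_k=E\prod_{i\le k}(1-A_i-A_i'),
\]
where $(A_i)$ and $(A_i')$ are independent sequences of draws without replacement from two urns of zeros and ones. The urns have sizes $m$ and $r-m$, and each contains $d$ ones. In particular,
\[
\omega_1=1-\frac dm-\frac d{r-m}=\frac{R_l-\bar\eps_l^2}{1-\bar\eps_l^2}.
\]
We claim that
\begin{equation}\label{omega}
|\omega_k|\le C(\omega_1^2+1/r),\qquad k\ge2 .
\end{equation}

Since $|\omega_k|\le1$, we may assume $|\omega_1|\le1/2$. Then $d/(r-m)\in[1/8,3/4]$. After $i$ draws, the proportion of ones in each urn has changed by at most $i/(m-i)$. For $i\le r/100$ this is at most $1/24$. So, whatever the first $i$ draws, the next factor is zero with probability at least $1/12$.

If $k>r/100$, it follows that $|\omega_k|\le(11/12)^{r/100}\le C/r$. Otherwise, the first $k-2$ factors are all nonzero with probability at most $(11/12)^{k-2}$. Given those draws, the last two factors each have mean $\omega_1+O(k/r)$, and their covariance is $O(1/r)$. Therefore
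\[
|\omega_k|\le C(11/12)^k(\omega_1^2+k^2/r^2+1/r),
\]
which proves (\ref{omega}).

If $\mathbf i$ has degree one, the required expectation is $E\omega_1^{(l)}\le2v$ for some $l$. For every other $\mathbf i\ne0$, (\ref{omega}) bounds the product by $C\sum_l\{(\omega_1^{(l)})^2+1/n_l\}$, whose mean is at most $Cv$.
\end{proof}

Let $\Gamma$ be the law of a random walk with independent normal increments, with means $\Delta_l\int a^\circ dF_0$ and variances $\Delta_l\Var_{F_0}a$.

\begin{lemma}\label{BE}
There is an $\cO$-measurable variable $\varrho$ with $E\varrho^2\le Cv$ such that $|P(B\mid\cO)-\Gamma(B)|\le\varrho$ for every box $B$.
\end{lemma}

\begin{proof}
Given $\cO$, the increments of $S$ are independent. Each is an affine function of the sum of a simple random sample of the scores in its stage. Let $\bar a_l$ and $\bar a_l^\circ$ be the stage averages of $a(X_j)$ and $a^\circ(X_j)$, and let $s_l^2$ be the sample variance of the scores. The $l$th increment has conditional mean and variance
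\[
\Delta_l(\sqrt n\,\bar\eps_l\bar a_l+\bar a_l^\circ)\qquad\text{and}\qquad\Delta_l(1-\bar\eps_l^2)s_l^2 .
\]
Both densities in (\ref{general}) integrate to one, so (\ref{regular}) gives $\int a\,dF_0=O(1/n)$. Hence this mean and variance are within $C\sqrt v$, in $L^2$, of their values under $\Gamma$.

The sampling fraction lies in $[1/4,3/4]$. By H\"oglund (1978), the Kolmogorov distance of the standardized sample sum from the normal law is then at most
\[
C\sum_j|a(X_j)-\bar a_l|^3\Big/\Bigl\{\sum_j(a(X_j)-\bar a_l)^2\Bigr\}^{3/2}.
\]
On the event $s_l^2\ge c_0/2$, this has second moment $O(1/n)$. The complementary event has probability $O(1/n)$, and there we bound the distance by one. So the Kolmogorov distance of each increment from its law under $\Gamma$ has second moment at most $Cv$.

Now replace the increments by normal ones, one at a time. When the other increments are fixed, a box restricts the remaining one to an interval. So twice the sum of these distances serves as $\varrho$.
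\end{proof}

\begin{proof}[Proof of the theorem]
The event $\{\tau^*>l\}$ lies between an open and a closed box with the same $\Gamma$-measure. By Lemma~\ref{BE}, $|E(G_l\mid\cO)|\le\varrho+E\varrho$. Applying Lemma~\ref{johnson} to $f(S)=P(\tau^*\le l\mid S)$ gives $EG_l^2\le Cv$. By (\ref{mhat}), $Em_k^2\le Cv$.

We have $P(S_k\ge b_k)\ge\alpha_k-\alpha_{k-1}$ and $P(S_k\le b_k)\ge1/2$. For small $v$, Lemma~\ref{BE} therefore gives $|b_k|\le C$. Define the strips (\ref{strip}) and the event $\cE$ with $\eta=1$. Then
\[
\Gamma(B^-_{k,\varsigma}(t))\ge ct,\qquad0<t\le1 .
\]
The inequalities (\ref{bad}) and (\ref{good}) did not use normality. By (\ref{bad}), the two lemmas and Chebyshev's inequality, $P(\cE^c)\le Cv$.

On $\cE$, we have $|g_k(S_k)\psi_k|\le C|S_k-b_k||\psi_k|$, and we apply (\ref{good}). Fix a sign $\varsigma$, and write $B=B^-_{k,\varsigma}(t)$ and $\Pi=P(B\mid\cO)\ge ct-\varrho$. Then
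\[
\{m_k-P_X(B)\}^+\le(m_k+\varrho/2-ct/2)^++\{\Pi-P_X(B)-\Pi/2\}^+ .
\]
The first term integrates over $t$ to at most $C(m_k+\varrho)^2$. The second is zero when $\Pi=0$. Otherwise, (\ref{elem}) and Lemma~\ref{johnson} bound its mean given $\cO$ by $Cv\Pi/(2\Pi)$. Summing over $k$ and the two signs, $\cE$ contributes at most $Cv$ to (\ref{id1}).

On $\cE^c$ we use $|g_k(S_k)|\le e^{S_k}+C$. Since $Ee^{S_k}=1$, the contribution of the $k$th term is at most
\[
CP(\cE^c)+\bigl\{P(\cE^c)\Var E_Xe^{S_k}\bigr\}^{1/2}.
\]
It remains to show that $\Var E_Xe^{S_k}\le Cv$. Write $dF_\pm/dF_0=1\pm y/\sqrt n+y^\circ/n$. The functions $y$ and $y^\circ$ have mean zero, and by (\ref{regular}) they are bounded in $L^2(F_0)$. For two independent sequences and the same responses,
\begin{align*}
E\bigl(e^{S_k+\tilde S_k}\mid\eps,\tilde\eps\bigr)
&=\prod_{j\le r_k}\Bigl\{1+\frac{\eps_j\tilde\eps_jEy^2}n+\frac{(\eps_j+\tilde\eps_j)Eyy^\circ}{n^{3/2}}+\frac{E(y^\circ)^2}{n^2}\Bigr\}\\
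&\le\exp\Bigl(Ey^2\sum_{l\le k}\Delta_lR_l+Cv\Bigr).
\end{align*}
Here we used $|\bar\eps_l|/\sqrt n\le v$ and $1/n\le v$. Since $e^x\le1+x+Cx^2$ for bounded $x$, the mean of the last expression is at most $1+Cv$. This bounds the variance and completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{} Albers, W. (1991). Second order analysis of two-stage rank tests for the one-sample problem. \emph{Ann. Statist.} \textbf{19} 1042--1052.

\bibitem{} Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} \textbf{4} 108--156.

\bibitem{} Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. \emph{Internat. Statist. Rev.} \textbf{49} 169--175.

\bibitem{} Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. \emph{Ann. Statist.} \textbf{6} 937--1004.

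\bibitem{} Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. \emph{Ann. Math. Statist.} \textbf{28} 449--460.

\bibitem{} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford Univ. Press, Oxford.

\bibitem{} Chibisov, D. M. (1985). Calculation of the deficiency of asymptotically efficient tests. \emph{Theory Probab. Appl.} \textbf{30} 289--310.

\bibitem{} Diaconis, P. (1988). \emph{Group Representations in Probability and Statistics}. IMS, Hayward, CA.

\bibitem{} Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Ann. Math. Statist.} \textbf{28} 181--187.

\bibitem{} Eales, J. D. and Jennison, C. (1992). An improved method for deriving optimal one-sided group sequential tests. \emph{Biometrika} \textbf{79} 13--24.

\bibitem{} Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} \textbf{58} 403--417.

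\bibitem{} Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electron. J. Combin.} \textbf{23} P1.23.

\bibitem{} Hall, P. and Titterington, D. M. (1989). The effect of simulation order on level accuracy and power of Monte Carlo tests. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{51} 459--467.

\bibitem{} Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} \textbf{41} 783--801.

\bibitem{} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} \textbf{23} 169--192.

\bibitem{} H\"oglund, T. (1978). Sampling from a finite population. A remainder term estimate. \emph{Scand. J. Statist.} \textbf{5} 69--71.

\bibitem{} Kim, Y. and Kim, I. (2026). When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578.

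\bibitem{} Kojima, M. (2026). Fast power evaluation under biased-coin minimization: Sampling and randomization calibration. arXiv:2608.05527.

\bibitem{} Koning, N. W. and Hemerik, J. (2022). More efficient exact group-invariance testing: Using a representative subgroup. arXiv:2202.00967.

\bibitem{} Krieger, A. M., Azriel, D., Sklar, M. and Kapelner, A. (2020). Improving the power of the randomization test. arXiv:2008.05980.

\bibitem{} Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika} \textbf{70} 659--663.

\bibitem{} Meyn, S. P. and Tweedie, R. L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer, London.

\bibitem{} Plamadeala, V. and Rosenberger, W. F. (2012). Sequential monitoring with conditional randomization tests. \emph{Ann. Statist.} \textbf{40} 30--44.

\bibitem{} Rosenberger, W. F. and Lachin, J. M. (2002). \emph{Randomization in Clinical Trials: Theory and Practice}. Wiley, New York.

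\bibitem{} Rosenberger, W. F. and Rukhin, A. L. (2003). Bias properties and nonparametric inference for truncated binomial randomization. \emph{J. Nonparametr. Stat.} \textbf{15} 455--465.

\bibitem{} Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{52} 45--57.

\bibitem{} Zhang, Y. and Rosenberger, W. F. (2008). Sequential monitoring of conditional randomization tests: Generalized biased coin designs. \emph{Sequential Anal.} \textbf{27} 234--253.

\end{thebibliography}

\end{document}
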